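# Learning individualized quarantine durations from the quarantined cohort itself, when the incubation distribution is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized quarantine rule needs the current infection risk of each type of person, and this risk changes quickly. We ask whether it can be learned during the quarantine, from symptom onsets among the people being held, and what this costs. We assume that the cohort enters together, at exposure, and that the incubation distributions are known. We construct a rule that uses no historical infection data and keeps the expected fraction of escaping infected people at most $\epsilon$, for every cohort size and every set of infected people. We then find the minimax excess duration over the optimal rule with known risks. Suppose that risks are Hölder-$\beta$ ($\beta\le1$) in $d\ge1$ variables within $K\ge2$ categories, that $\epsilon<1/2$, and that there is a common incubation distribution $F$ with $F(t)=o(t)$ at zero. If the expected number $N$ of infected people is large relative to $K$ and small relative to the cohort, the minimax excess has the order of the root $\rho$ of $NF(\rho)\rho^{2+d/\beta}=K$. The cost is thus set by the shortest incubation periods. For lognormal incubation the minimax excess is asymptotically equal to $\rho$.

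## 1. Introduction

A quarantine should last long enough for most infected people to show symptoms, and should cost uninfected people as few days as possible. Farewell et al. (2005) based its duration on a high quantile of the incubation period. Wang and Wang (2021) let the duration depend on individual features. They minimized the average quarantine duration of uninfected people subject to a bound $\epsilon$ on the probability that an infected person escapes, that is, leaves before symptoms appear.

Their rule is estimated from historical records in which infection status is known. As they observe, infection rates change within months, so the rule needs current data. An outdated rule is unsafe, because the group that it releases early may be the group that now contains most of the cases. In fact, a deterministic rule fixed in advance is safe under all infection rates only if it holds everyone for at least the conditional $1-\epsilon$ quantile. This gives up all gains from differences in infection risk.

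The people in quarantine are themselves a source of current data. Perrault et al. (2020) proposed releasing a cluster of contacts early when its members show no symptoms, and evaluated this by simulation. Jäckle et al. (2021) gave a Bayesian model for ending a group quarantine after negative tests. Related ideas appear in deciding when to stop testing software (Dalal and Mallows, 1988) and in correcting early outcomes by a known delay distribution (Vernade et al., 2017). Conformal risk control (Angelopoulos et al., 2024) gives finite-sample guarantees, but starts from a calibration sample exchangeable with the new case. To our knowledge, none of this work gives a guarantee under arbitrary infection rates together with convergence to the individualized optimum, or determines the cost of learning from the cohort.

This paper does both, for a cohort that enters together with known incubation distributions. Section 2 constructs a rule that obtains its calibration sample by waiting, and bounds its escapes and its excess duration. Section 3 proves a matching minimax lower bound when the incubation distribution is common to everyone and has $F(t)=o(t)$ at zero. It also gives a lower bound at each fixed law under which the optimum releases some people immediately. Section 4 evaluates the rates for two COVID-19 models. The proofs are in the appendices.

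## 2. A self-calibrating quarantine rule

A cohort of $n$ people enters quarantine at time 0. Person $i$ has features $X_i$, infection indicator $I_i$ and onset time $Y_i$, with $Y_i=\infty$ if $I_i=0$. Except in Theorem 1, these triples are independent and identically distributed. Write
$$p(x)=\mathbb P(I=1\mid X=x)<1,\qquad \pi=\mathbb P(I=1)>0.$$
Subscripts 0 and 1 denote conditioning on $I=0$ and $I=1$. The ratio of the feature densities of infected and uninfected people is
$$r(x)=\frac{f_1(x)}{f_0(x)}=\frac{1-\pi}{\pi}\,\frac{p(x)}{1-p(x)}.$$
Both $p$ and the distribution of $X$ are unknown. Let $F_x$ be the incubation distribution given $X=x$ and $I=1$, and let $\bar F_x=1-F_x$.

**Condition 1.** The $F_x$ are known, measurable in $x$, continuous and strictly increasing on $[0,\infty)$, with $F_x(0)=0$. There is a known distribution function $G$ with the same properties such that $G\le F_x$ for all $x$.

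Condition 1 is assumed throughout. It treats the incubation period as a stable property of the disease, while the infection risk is free to change.

A *static rule* is a duration $t\ge0$ that depends on $X$ and on independent randomization. For $\epsilon\in(0,1)$, the value of Wang and Wang's problem is
$$V=\inf\{\mathrm{AQD}(t):\mathrm{EP}(t)\le\epsilon\},\qquad \mathrm{AQD}(t)=\mathbb E_0t,\quad \mathrm{EP}(t)=\mathbb E_1\bar F_X(t).$$
We use only this value and the usual Lagrangian relaxation (Everett, 1963). We do not use their threshold formula, since the Lagrangian can be minimized at $t=0$, which that formula does not return.

A *cohort rule* $T$ assigns release times $T_1,\dots,T_n$ using all the features, independent randomization and the onset times. It may not anticipate: if $T_i\le t$, then changing onset times that exceed $t$ to other values that exceed $t$ leaves $T_i$ unchanged. Set
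$$\mathrm{AQD}(T)=\frac1n\sum_i\mathbb E(T_i\mid I_i=0),\qquad \mathrm{EP}(T)=\frac1n\sum_i\mathbb P(Y_i>T_i\mid I_i=1).$$
We call $T$ *safe* if $\mathrm{EP}(T)\le\epsilon$, and call $\mathrm{AQD}(T)-V$ its *excess duration*. The excess duration of a safe rule is nonnegative (Lemma A1).

### 2.1 Derivation of the rule

Define $q$ by $G(q)=1-\epsilon/4$, and let $\Lambda=4q/\epsilon$. For $c\ge0$, let $\tau_x(c)$ be the largest minimizer of $t+c\bar F_x(t)$ over $t\ge0$.

Put $U_j=F_{X_j}(Y_j)$ for infected people and $U_j=\infty$ otherwise. For an infected person, $U_j$ is uniform whatever the features are. Moreover, $U_j\le G(t)$ implies $Y_j\le t$. Thus the people with $U_j\le G(t)$ are identified by time $t$, and they form a random sample of the infected.

Fix a continuous decreasing boundary $b(t)>0$ with $b(0+)=\infty$. Split the cohort in advance into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each half $H$, proceed as follows.

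1. **Wait.** Let $M(t)=\#\{j\in H:U_j\le G(t)\}$ and $s=\min[q,\inf\{t:M(t)\ge b(t)\}]$. Let $S=\{j\in H:U_j\le G(s)\}$ and $m=|S|$.

2. **Estimate.** Compute a finite estimate $\hat r\ge0$ of $r$ by any method that uses only $s$ and the pairs $(X_j,D_j)$, $j\notin H$, where $D_j=1\{U_j\le G(s)\}$.

3. **Calibrate.** Let $\xi$ be uniform on $[1-1/n,1]$; its role is to break ties. Put
$$t_\lambda(x,\xi)=\tau_x\{\lambda\xi\hat r(x)\}\quad(0\le\lambda\le\Lambda),\qquad t_\infty=\max(t_\Lambda,q),$$
and $\ell(\lambda,x)=\mathbb E_\xi\bar F_x\{t_\lambda(x,\xi)\}$. Let $\hat\lambda$ be the smallest $\lambda\in[0,\Lambda]$ with
$$1+\sum_{j\in S}\ell(\lambda,X_j)\le(m+1)\epsilon,\tag{1}$$
and let $\hat\lambda=\infty$ if there is none.

4. **Release.** Let $\bar s$ be the larger of the two halves' waiting times. Release $i\in H$ at $\hat T_i=\max\{\bar s,t_{\hat\lambda}(X_i,\xi_i)\}$, where the $\xi_i$ are independent copies of $\xi$.

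The rule uses only onsets that occur before anyone is released. Inequality (1) is the calibration step of Angelopoulos et al. (2024). Here it is applied to the earliest cases of the cohort, selected at a data-dependent time.

**Theorem 1.** *Fix arbitrary features and an arbitrary set $\mathcal I$ of infected people, whose incubation periods are independent with distributions $F_{X_i}$. For any boundary and any estimator in Step 2,*
$$\mathbb E\,\#\{i\in\mathcal I:Y_i>\hat T_i\}\le\epsilon|\mathcal I|.$$
*In particular, $\hat T$ is safe for every $n$ and every law of $(X,I)$.*

The proof is in Appendix B. Infections may be clustered, and $\hat r$ may be wrong. Intuitively, someone who escapes has contributed no onset to the calibration, and could equally well have been one of the calibration cases.

The accuracy of $\hat r$ affects only the duration.

**Theorem 2.** *Let $\mathcal E=\int|\hat r-r|\,d\mathbb P_0$, where the integral is over a new feature value. Then*
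$$\mathrm{AQD}(\hat T)-V\le\max_i\ \mathbb E\Big[\bar s+\frac{6q}{\epsilon}\Big\{\mathcal E+\frac4{\sqrt{m+1}}\Big\}\ \Big|\ I_i=0\Big],$$
*where $\mathcal E$ and $m$ refer to the half containing $i$.*

The proof is in Appendix C. Waiting longer increases the first term and reduces the other two.

### 2.2 Estimation

Let $X=(C,W)$, with $C\in\{1,\dots,K\}$ and $W\in[0,1]^d$. The case $d=0$ means that all features are categorical. Fix $\beta\in(0,1]$ and $L>0$, and put $\nu=2+d/\beta$.

**Condition 2.** We have $p\le1/2$, and on the support of $X$,
$$|p(k,w)-p(k,w')|\le L\,\mathbb P(I=1\mid C=k)\,\|w-w'\|_\infty^\beta .$$

Condition 2 asks that relative risk be smooth within each category. It places no restriction on the feature distribution or on the ratios between categories. Let $\mathcal P_N$ be the set of laws satisfying Condition 2 with $n\pi\ge N$.

Choose $a\ge q$ and use the boundary $b(t)=K(a/t)^\nu$. Given $s$, put $u=G(s)$ and $h=1/\lceil(a/s)^{1/\beta}\rceil$. Divide each category into cubes of side $h$.

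Suppose the other half has $n'$ members. Let $n_B$ of them lie in cell $B$, and let $Z_B$ of these have $D_j=1$. With $Z=\sum_BZ_B$, define on $B$
$$\hat p=\min\Big(\frac12,\frac{Z_B}{un_B}\Big),\qquad \hat r=\max\Big(1,\frac{un'}{1+Z}-1\Big)\frac{\hat p}{1-\hat p},\tag{2}$$
taking $\hat p=0$ on empty cells. This rule requires neither $N$ nor $L$.

For $z>0$, let $\rho(z)$ be the unique solution of
$$z\,G(\rho)\,\rho^\nu=1.$$
The function $\rho$ decreases to zero. Since $G$ is increasing, $\rho(z/A)\le A^{1/\nu}\rho(z)$ for $A\ge1$.

**Theorem 3.** *Fix $a\ge q$. As $N/K\to\infty$, uniformly in $n$, $K$ and the law in $\mathcal P_N$,*
$$\mathrm{AQD}(\hat T)-V\le\Big\{1+\frac{c_1}{a}+o(1)\Big\}\,\rho\Big(\frac{N}{8a^\nu K}\Big),$$
*where $c_1$ depends only on $q,\epsilon,d$ and $L$. In particular, the excess duration is $O\{\rho(N/K)\}$.*

The proof is in Appendix D.

## 3. The cost of learning from the cohort

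Our rule makes everyone wait for a common period. A fully sequential rule could release different people as evidence about them accumulates. We show that this does not improve the worst-case rate.

**Condition 3.** $F_x=G=F$ for all $x$, and $F(t)/t\to0$ as $t\downarrow0$.

The limit holds for lognormal distributions, and for Weibull and gamma distributions with shape greater than one. Define
$$R=\inf_T\ \sup_{\mathcal P_N}\{\mathrm{AQD}(T)-V\},$$
where $T$ ranges over all cohort rules that are safe throughout $\mathcal P_N$. These rules may use $N$, and may even see the onsets of people already released.

**Theorem 4.** *Assume Condition 3, $\epsilon<1/2$, $d\ge1$ and $K\ge2$. For every $\delta\in(0,1)$ there is a constant $A$, depending only on $\delta,F,\epsilon,d,\beta$ and $L$, such that whenever $N\ge AK$ and $n\ge AN$,*
$$(1-\delta)\,\rho(AN/K)\ \le\ R\ \le\ (1+\delta)\,\rho\{N/(AK)\}.$$
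*For $d=0$ and $K\ge3$, the same holds with the lower bound multiplied by $(K-2)/(K-1)$.*

The proof is in Appendix E. To see the mechanism, put
$$r_0=\min_{t>0}\frac{t}{F(t)}.$$
As $c$ crosses $r_0$, the minimizer of $t+c\bar F(t)$ jumps from zero to a positive duration. Consider $K$ groups whose risks lie a relative distance $\Delta$ above or below this threshold. Releasing a group wrongly costs order $\Delta$ days per person. The two possibilities cannot be distinguished before a time $s$ at which $NF(s)\Delta^2/K$ is of order one. If $\Delta$ is a large multiple of $s$, it is better to hold everyone until $s$, and this wait is wasted on the groups below the threshold.

**Corollary 1.** *Under the assumptions of Theorem 4, let $N/K\to\infty$ and $n/N\to\infty$.*

*(i) If $F$ is Weibull or gamma with shape $\alpha>1$, then $R\asymp(K/N)^{1/(\alpha+2+d/\beta)}$.*

*(ii) If $F$ is lognormal with log-scale standard deviation $\sigma$, and $d\ge1$, then*
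$$R\sim\rho(N/K)\sim e^{(2+d/\beta)\sigma^2}\,F^{-1}(K/N).$$

The proof is in Appendix E. In (i), the shape parameter adds to the usual nonparametric exponent. In (ii), the excess decreases more slowly than any power of $K/N$, and dimension and smoothness affect only the constant.

A waiting cost also arises at fixed laws. Call $\lambda\ge0$ a *multiplier* if
$$V=\mathbb E_0\min_{t\ge0}\{t+\lambda r(X)\bar F_X(t)\}-\lambda\epsilon.$$
A multiplier exists and is at most $\Lambda$ (Lemma A2). Under Condition 3, immediate release is the unique pointwise optimum on
$$\mathcal X_0=\{x:\lambda r(x)<r_0\}.$$
This set contains every $x$ with $r(x)<r_0/\Lambda$.

**Theorem 5.** *Assume Condition 3, and fix a law of $(X,I)$ with $\mathbb P_0(\mathcal X_0)>0$. For each $n$, let $T$ be safe under every risk function $p$ with the given feature distribution. Then, for every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{\mathrm{AQD}(T)-V}{F^{-1}\{\delta/(n\pi)\}}\ \ge\ (1-\epsilon-\delta)\,\mathbb P_0(\mathcal X_0).$$

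The proof is in Appendix F. Until the first onset, nothing excludes the possibility that all infections lie in the apparently low-risk group. For lognormal $F$, Theorems 3 and 5 show that our rule has the best possible order at every such fixed law satisfying Condition 2.

**Remark 1.** A compulsory minimum stay removes the waiting cost. Suppose all rules, including those defining $V$, must last at least $s_0\in(0,q]$, where $F_x(s_0)\le1-\epsilon$ for all $x$. Take $s=s_0$ and minimize over $t\ge s_0$ in defining $\tau_x$. The proof of Theorem 2 then applies without the term $\bar s$, because $\hat T_i=t_{\hat\lambda}$ and $\mathrm{EP}(t_0)\ge\epsilon$. With $h\asymp(K/N)^{1/(2\beta+d)}$, inequality (D1) gives excess $O\{(K/N)^{1/\nu}\}$ on $\mathcal P_N$.

## 4. Application to COVID-19 incubation models

The following figures are evaluations of published models. We have not run simulations or reanalysed patient data.

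Wang and Wang fitted a Weibull model with shape 1.57 and scale $9.09-0.11x+0.0015x^2$ at ages $11\le x\le80$. We can take $G$ to be Weibull with shape 1.57 and scale 9.89. An infected person then satisfies $U_j\le G(t)$ with probability about 8% on day 2 and 14% on day 3.

With a fixed number of categorical risk groups, Theorem 3 gives a rate of about $N^{-0.28}$. With Lipschitz dependence on age as well, it gives about $N^{-0.22}$. When the scale does not vary with age, Theorem 4 shows that these orders are optimal, given at least three groups in the first case and two in the second.

Lauer et al. (2020) fitted a lognormal model with parameters 1.621 and 0.418. For $d=\beta=1$, the constant in Corollary 1(ii) is about 1.69. Table 1 gives the time scale that appears in Theorem 5.

**Table 1.** *The quantile $F^{-1}(1/N)$, in days.*

| Incubation model | $N=10^2$ | $N=10^4$ | $N=10^6$ |
|---|---|---|---|
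| Weibull, shape 1.57, scale 8 | 0.43 | 0.023 | 0.0012 |
| Lognormal (1.621, 0.418) | 1.91 | 1.07 | 0.69 |

Both models are plausible descriptions of the same disease, yet they imply very different returns from a larger cohort.

## 5. Discussion

The classical quarantine duration is a property of the right tail of the incubation distribution. Under Condition 3, the cost of individualizing it without historical infection data is a property of the left tail.

The escape guarantee holds in expectation at every sample size. The rate statements are asymptotic, and their constants have not been optimized. The model excludes transmission within quarantine, false onsets and staggered entry. The lower bounds do not cover an onset density that is positive at zero, as can occur when exposure precedes entry. For Weibull incubation, a gap remains between the minimax rate and the fixed-law bound $N^{-1/\alpha}$ of Theorem 5. Determining the best rate at a given law is left open.

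## Appendix A. Two lemmas

Let $T_i^0$ be the release time of person $i$ computed after replacing $Y_i$ by $\infty$. Let $T^0$ be this time for a uniformly chosen person, whose features we denote by $X$.

**Lemma A1.** *We have $\{Y_i>T_i\}=\{Y_i>T_i^0\}$. Moreover, $T^0$ is a static rule with the same AQD and EP as $T$.*

*Proof.* If $Y_i$ exceeds either $T_i$ or $T_i^0$, non-anticipation makes the two times equal. They are also equal when $I_i=0$. Finally, $T_i^0$ is a function of $X_i$ and of variables independent of $(X_i,I_i,Y_i)$. ∎

**Lemma A2.** *(i) The function $\ell(\cdot,x)$ is nonincreasing on $[0,\Lambda]\cup\{\infty\}$ and continuous on $[0,\Lambda]$. It satisfies $\ell(0,x)=1$ and $\ell(\infty,x)\le\epsilon/4$.*

*(ii) A multiplier exists, and every multiplier $\lambda$ is at most $\Lambda$. Put*
$$g(x,t)=t+\lambda r(x)\bar F_x(t)-\min_{y\ge0}\{y+\lambda r(x)\bar F_x(y)\}.$$
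*Then every safe cohort rule satisfies*
$$\mathrm{AQD}(T)-V\ge\mathbb E_0\,g(X,T^0).\tag{A1}$$

*Proof.* (i) Comparison with $t=0$ gives $\tau_x(c)\le c$. For $c<c'$, adding the two optimality inequalities gives
$$(c'-c)\big[\bar F_x\{\tau_x(c')\}-\bar F_x\{\tau_x(c)\}\big]\le0.$$
Thus $\tau_x$ is nondecreasing. It has at most countably many discontinuities and is continuous at zero. Averaging over $\xi$ and using dominated convergence gives continuity of $\ell$. The statements at $0$ and $\infty$ follow from the definitions.

(ii) As a function of the escape level, $V$ is nonincreasing and finite at positive levels. It is convex because static rules can be mixed. Let $-\lambda$ be a subgradient at $\epsilon$. Then
$$\mathrm{AQD}(t)+\lambda\{\mathrm{EP}(t)-\epsilon\}\ge V$$
for all static $t$, and the infimum of the left side equals $V$. Since $\mathrm{EP}(t)=\mathbb E_0\{r(X)\bar F_X(t)\}$, this infimum can be taken pointwise. So $\lambda$ is a multiplier.

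For any multiplier, the choice $t=q$ gives $0\le V\le q-3\lambda\epsilon/4$, whence $\lambda\le\Lambda$. Finally, Lemma A1 gives
$$\mathbb E_0g(X,T^0)=\mathrm{AQD}(T)-V+\lambda\{\mathrm{EP}(T)-\epsilon\},$$
which proves (A1). ∎

## Appendix B. Proof of Theorem 1

It suffices to treat one half. Condition on all data from the other half. Let $\mathcal J$ be the infected set in this half, with $k=|\mathcal J|\ge1$.

For $i\in\mathcal J$, a superscript $i$ denotes a quantity computed after replacing $Y_i$ by $\infty$. Such quantities are independent of $Y_i$ and $\xi_i$. The first assertion of Lemma A1, which is pathwise, therefore gives
$$\mathbb P(Y_i>\hat T_i)\le\mathbb E\,\ell^i(\hat\lambda^i,X_i).$$

The pair $(s^i,m^i)$ is a symmetric function of $k-1$ independent uniform variables, so its law does not depend on $i$. Given $(s^i,m^i)=(s,m)$, the set $S^i$ is uniform among the $m$-subsets of $\mathcal J\setminus\{i\}$. The value of $s$ also determines $\hat r$, and hence $\ell$, in the same way for every $i$.

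Fix $(s,m)$, and write $\hat\lambda(S)$ for the result of (1) on the set $S$. For an $(m+1)$-subset $S'$ of $\mathcal J$, let $\lambda'$ be the smallest element of $[0,\Lambda]\cup\{\infty\}$ such that
$$\sum_{j\in S'}\ell(\lambda',X_j)\le(m+1)\epsilon.$$
It exists by Lemma A2(i). Since $\ell\le1$, we have $\hat\lambda(S'\setminus\{i\})\ge\lambda'$ for each $i\in S'$. Consequently
$$\sum_{i\in S'}\ell\{\hat\lambda(S'\setminus\{i\}),X_i\}\le(m+1)\epsilon.$$
Summing over $S'$ gives
$$\sum_{i\in\mathcal J}\binom{k-1}{m}^{-1}\sum_{\substack{S\subset\mathcal J\setminus\{i\}\\|S|=m}}\ell\{\hat\lambda(S),X_i\}\le\frac{\binom{k}{m+1}(m+1)\epsilon}{\binom{k-1}{m}}=k\epsilon.$$
Integrating over the common law of $(s^i,m^i)$ proves the bound. Averaging over the features and the infected set then gives safety. ∎

## Appendix C. Proof of Theorem 2

Fix $i\in H$. Condition on $I_i=0$, on $(U_j)_{j\in H}$, and on the data from the other half. Then $s$, $S$, $m$ and $\hat r$ are fixed. The features $(X_j)_{j\in S}$ are independent draws from $\mathbb P_1$, and $X_i$ is an independent draw from $\mathbb P_0$. Since $\hat T_i\le\bar s+t_{\hat\lambda}(X_i,\xi_i)$, it remains to bound the conditional mean of $\mathrm{AQD}(t_{\hat\lambda})$.

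Put $\mathcal E'=\mathcal E+1/n$, so that $\mathbb E_0|\xi\hat r-r|\le\mathcal E'$. For $\lambda\le\Lambda$ and any static rule $t'$, pointwise optimality of $t_\lambda$ gives
$$t_\lambda+\lambda r\bar F_x(t_\lambda)-t'-\lambda r\bar F_x(t')\le\lambda(r-\xi\hat r)\{\bar F_x(t_\lambda)-\bar F_x(t')\}\le\lambda|r-\xi\hat r|.$$
Integrating under $\mathbb P_0$ yields
$$\mathrm{AQD}(t_\lambda)+\lambda\mathrm{EP}(t_\lambda)\le\mathrm{AQD}(t')+\lambda\mathrm{EP}(t')+\lambda\mathcal E'.\tag{C1}$$

Let $\Theta=\{\epsilon-\mathrm{EP}(t_{\min(\hat\lambda,\Lambda)})\}_+$. Taking the infimum in (C1) over rules with $\mathrm{EP}(t')\le\epsilon$ gives
$$\mathrm{AQD}(t_{\hat\lambda})\le V+\Lambda(\Theta+\mathcal E')+q\,1\{\hat\lambda=\infty\}.$$
Taking $t'=q$ and $\lambda=\Lambda$ in (C1) gives $\mathrm{EP}(t_\Lambda)\le\epsilon/2+\mathcal E'$. On $\{\hat\lambda=\infty\}$ we therefore have $\Theta+\mathcal E'\ge\epsilon/2$, and so $q\le\Lambda(\Theta+\mathcal E')/2$. In all cases,
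$$\mathrm{AQD}(t_{\hat\lambda})\le V+\tfrac32\Lambda(\Theta+\mathcal E').\tag{C2}$$

Suppose $m\ge1$ and $1/m<z<\epsilon$. If $\mathrm{EP}(t_\Lambda)\ge\epsilon-z$, then $\Theta\le z$. Otherwise, continuity provides a nonrandom $\lambda_z$ with $\mathrm{EP}(t_{\lambda_z})=\epsilon-z$.

On $\{\Theta>z\}$ we have $\hat\lambda>\lambda_z$, so (1) fails at $\lambda_z$. The sum in (1) then exceeds its mean $m(\epsilon-z)$ by more than $mz-1$. Hoeffding's inequality gives
$$\mathbb P(\Theta>z)\le\exp\{-2m(z-1/m)^2\}.$$
Hence $\mathbb E\Theta\le1/m+0.63/\sqrt m\le3/\sqrt{m+1}$. The final bound also holds for $m=0$. Substitute it in (C2), using $1/n\le1/\sqrt{m+1}$ and $3\Lambda/2=6q/\epsilon$. ∎

## Appendix D. Proof of Theorem 3

Condition throughout on $I_i=0$, where $i\in H$. For large $N$, each half contains at least $n/4$ people other than $i$.

*Estimation error.* Condition also on the data in $H$. Then $u$ and $h$ are fixed, and the pairs in the other half are independent with $\mathbb E(D_j\mid X_j)=up(X_j)$. Put $\mu=n'u\pi$ and $J=Kh^{-d}$. We claim that
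$$\mathbb E\,\mathcal E\le16Lh^\beta+32\sqrt{J/\mu}.\tag{D1}$$

For a cell $B$ of probability $P_B>0$, let $p_B=\mathbb P(I=1\mid X\in B)$. Given $n_B$, the count $Z_B$ is binomial with parameters $n_B$ and $up_B$. Also
$$\mathbb E(n_B^{-1};n_B>0)\le\frac2{n'P_B},\qquad \mathbb P(n_B=0)\le\frac1{n'P_B}.$$
Truncation at $1/2$ can only reduce the error, so
$$\mathbb E(\hat p_B-p_B)^2\le\frac{3p_B}{un'P_B}.$$
Let $\|\cdot\|_1$ denote the $L_1$ norm under the distribution of $X$. By Condition 2, replacing $p$ by its cell averages costs at most $L\pi h^\beta$ in this norm. Minkowski's and the Cauchy–Schwarz inequalities give
$$\big(\mathbb E\|\hat p-p\|_1^2\big)^{1/2}\le\pi\big(Lh^\beta+\sqrt{3J/\mu}\big).$$

Let $\kappa=1/\pi-1\ge1$, and let $\hat\kappa$ be the first factor of $\hat r$ in (2). The count $Z$ is binomial with mean $\mu$, so
$$\mathbb E(1+Z)^{-2}\le2\,\mathbb E\{(1+Z)(2+Z)\}^{-1}\le2/\mu^2.$$
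It follows that $(\mathbb E\hat\kappa^2)^{1/2}\le1+\sqrt2/\pi\le2/\pi$, and that
$$\pi\,\mathbb E|\hat\kappa-\kappa|\le\mathbb E\Big|\frac{\mu}{1+Z}-1\Big|\le\frac2{\sqrt\mu}.$$
For $\mu\ge1$, the last inequality follows from Cauchy–Schwarz and $\mathbb E(\mu-1-Z)^2\le\mu+1$. For $\mu<1$, the absolute value is at most one.

The density of $\mathbb P_0$ relative to the law of $X$ is at most 2. The map $p\mapsto p/(1-p)$ is 4-Lipschitz on $[0,1/2]$, and $\mathbb E_0\{p/(1-p)\}=1/\kappa\le2\pi$. Thus
$$\mathcal E\le8\hat\kappa\|\hat p-p\|_1+2\pi|\hat\kappa-\kappa|.$$
A further application of Cauchy–Schwarz proves (D1).

*Waiting time.* Put $t_*=\rho\{N/(8a^\nu K)\}$, so that $NG(t_*)=8b(t_*)$. As $t_*\to0$, we may assume $t_*<q$. In either half, $M(t_*)$ is binomial with mean at least $2b(t_*)$. Chernoff's bound gives
$$\mathbb P(s>t_*)\le e^{-b(t_*)/4}\le\eta:=\exp\{-(a/t_*)^2/4\}.$$
Hence $\mathbb E\bar s\le t_*+2q\eta$.

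*Error at the stopping time.* Let $\Gamma=\sup_{t>0}M(t)/\{n\pi G(t)\}$. Assign the value $\pi U_j$ to each infected $j$, and an independent uniform value in $(\pi,1)$ to each uninfected $j\ne i$. These values are independent uniforms, and $M(t)$ counts those that are at most $\pi G(t)$.

Daniels (1945) proved that a uniform empirical distribution function $\mathbb H$ satisfies $\mathbb P\{\sup_v\mathbb H(v)/v\ge y\}=1/y$ for $y\ge1$. Thus $\mathbb P(\Gamma>y)\le1/y$, which gives $\mathbb E\Gamma^{1/2}\le2$ and $\mathbb E\Gamma^{3/4}\le4$.

On $\{s<q\}$, right-continuity gives $m\ge b(s)$. Therefore
$$h^\beta\le s/a,\qquad m^{-1/2}\le s/a,\qquad J\le2^dm(s/a)^2,\qquad m\le4\Gamma\mu.$$
By (D1), the conditional mean of $\mathcal E+4/\sqrt{m+1}$ is then at most
$$\big(16L+4+2^{6+d/2}\Gamma^{1/2}\big)s/a.$$
On $\{s=q\}$ we have $\mu\ge3N/16$ and $J\le2^dK(a/q)^{d/\beta}$. For $N\ge K$, the same conditional mean is then bounded by a constant depending on $a$.

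Hölder's inequality gives $\mathbb E(\Gamma^{1/2};s>t_*)\le4^{2/3}\eta^{1/3}$. Splitting according to whether $s\le t_*$, we obtain
$$\mathbb E\Big(\mathcal E+\frac4{\sqrt{m+1}}\Big)\le\big(16L+4+2^{7+d/2}\big)\frac{t_*}a+O(\eta^{1/3}).$$
Since $\eta^{1/3}=o(t_*)$, Theorem 2 completes the proof. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

For the upper bound, apply Theorems 1 and 3 with $a\ge\max(q,2c_1/\delta)$, and then take $A\ge8a^\nu$ sufficiently large.

The lower bound uses Assouad's method (Tsybakov, 2009), with separated cubes as in Audibert and Tsybakov (2007). We arrange the alternatives so that they share a multiplier. We may assume $\delta<1/2$.

*Construction.* Choose $y_0$ with $r_0F(y_0)=y_0$. Choose $y_1>0$ such that $r_0F(t)\le\delta t$ on $[0,y_1]$; necessarily $y_1<y_0$. Let $Q=\lceil1/\delta\rceil$ if $d\ge1$, and $Q=\min(K-1,\lceil1/\delta\rceil)$ if $d=0$. Set
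$$s=\rho(AN/K),\qquad \Delta=\frac{Qs}{y_1},\qquad \vartheta=\frac{4N}n,\qquad v_1=\max\Big(\frac8{\epsilon\delta},\frac{4q}{r_0\epsilon}\Big).$$
Take $A$ large enough that $\vartheta v_1\le1$, $\Delta\le1/2$ and $(1-\Delta)/\{2(1+\Delta)\}>\epsilon$. In particular, $s\le y_1$.

If $d=0$, call categories $2,\dots,K$ *sites*. If $d\ge1$, let
$$l=\Big\lfloor\tfrac12\{L/(8\Delta)\}^{1/\beta}\Big\rfloor,$$
and divide each of these categories into $l^d$ equal cubes. The sites are the concentric cubes of half the side length.

Retain $J$ sites, where $J$ is the largest available multiple of $Q$, and group them into blocks of size $Q$. For large $A$,
$$J\ge c_2K\Delta^{-d/\beta},$$
where $c_2>0$ does not depend on $A,K,N$ or $n$. Give category 1 probability $\varphi$, to be chosen below, and each site probability $(1-\varphi)/J$. Within each of these sets the features are uniform.

An alternative $\omega$ marks exactly one site in each block. Its infection odds are $p/(1-p)=\vartheta v$, where
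$$v=\begin{cases}1+\Delta&\text{on marked sites},\\1-\Delta&\text{on unmarked sites},\\v_1&\text{on category 1}.\end{cases}$$
Call the corresponding probabilities $p_+$, $p_-$ and $p_1$. They satisfy
$$\vartheta/4\le p_-\le p_+\le2\vartheta\le\delta,\qquad p_+-p_-\le2\vartheta\Delta,\qquad \vartheta v_1/2\le p_1\le1/2.$$
Thus $n\pi\ge N$. If $d\ge1$, distinct sites in one category are at distance at least $1/(2l)$, and $2\vartheta\Delta\le L(\vartheta/4)(2l)^{-\beta}$. Hence every alternative belongs to $\mathcal P_N$.

*The common multiplier.* Let $t^*=\tau(r_0v)$, where $\tau=\tau_x$ does not depend on $x$. On unmarked sites $t^*=0$. On category 1, comparison with $t=q$ gives
$$\bar F(t^*)\le\frac q{r_0v_1}+\frac\epsilon4\le\frac\epsilon2.$$
So $\mathrm{EP}(t^*)\le\epsilon/2$ when $\varphi=1$. When $\varphi=0$,
$$\mathrm{EP}(t^*)\ge\Big(1-\frac1Q\Big)\frac{p_-}{p_+}\ge\frac{1-\Delta}{2(1+\Delta)}>\epsilon.$$
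Choose $\varphi$ so that $\mathrm{EP}(t^*)=\epsilon$. The same choice works for every $\omega$, because the alternatives differ only by permutations of sites. In particular, they have the same feature distribution. The equality $\mathrm{EP}(t^*)=\epsilon$ implies $\varphi p_1\epsilon/2\le p_+$, and hence $\varphi\le8/(\epsilon v_1)\le\delta$.

Put $\lambda=r_0\pi/\{(1-\pi)\vartheta\}$, so that $\lambda r=r_0v$. The rule $t^*$ minimizes the Lagrangian pointwise and meets the constraint with equality. Therefore $\lambda$ is a multiplier, and (A1) applies.

*Cost of an error.* On an unmarked site, $g(x,t)=t-(1-\Delta)r_0F(t)$. This is at least $(1-\delta)t$ for $t\le y_1$, and at least $\Delta t$ for all $t$. Since $\Delta y_1=Qs$,
$$g(x,t)\ge(1-\delta)s\qquad(t>s).\tag{E1}$$
On a marked site, comparison with $y_0$ gives
$$g(x,t)\ge t-(1+\Delta)r_0F(t)+\Delta y_0\ge Qs\qquad(t\le s).\tag{E2}$$

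*Information at time $s$.* Consider two alternatives that differ in one block. They differ on two sites, of total probability at most $2/J$. Given the features, an onset occurs by time $s$ with probability $pF(s)$, and its time, given that it occurs, has a law that does not depend on $p$.

The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/\{y(1-y)\}$. On either of the two sites, the divergence per person is therefore at most $32\vartheta\Delta^2F(s)$. For the features of up to $n$ people and their onsets by time $s$, the total divergence is at most
$$\frac{256N\Delta^2F(s)}J\le c_3\frac NKF(s)s^\nu=\frac{c_3}A,$$
where $c_3$ does not depend on $A,K,N$ or $n$. For large $A$, Pinsker's inequality bounds the total variation distance by $\delta$.

*Averaging.* Fix a person $i$, a value $X_i=x$ in a site, and the marks in all other blocks. The event $\{T_i^0\le s\}$ depends only on the features, the randomization, and other people's onsets by time $s$. Let $\psi$ be its conditional probability when the site of $x$ is marked. Under each of the other $Q-1$ choices, its probability is at most $\psi+\delta$.

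By (E1) and (E2), the conditional mean of $g(x,T_i^0)$, averaged over the $Q$ choices, is at least
$$\psi s+\Big(1-\frac1Q\Big)(1-\psi-\delta)(1-\delta)s\ge\Big(1-\frac1Q\Big)(1-\delta)^2s.$$
The sites have total probability at least $1-\delta$. On them, the density $(1-p)/(1-\pi)$ of $\mathbb P_0$ is at least $1-\delta$ under every alternative. Averaging (A1) over $\omega$ now gives
$$R\ge(1-1/Q)(1-\delta)^4s.$$
We have $1-1/Q\ge1-\delta$ if $d\ge1$, and $1-1/Q\ge(1-\delta)(K-2)/(K-1)$ if $d=0$. Replacing $\delta$ by $\delta/5$ proves the theorem. ∎

*Proof of Corollary 1.* In (i), $F(t)\asymp t^\alpha$ near zero, so $\rho(z)\asymp z^{-1/(\alpha+\nu)}$.

In (ii), write $F(t)=\Phi\{(\log t-\mu_0)/\sigma\}$. Put $t_z=F^{-1}(1/z)$ and $y=(\mu_0-\log t_z)/\sigma$, so that $y\to\infty$ as $z\to\infty$. For fixed real $w$, Mills' ratio gives
$$zF(t_ze^w)=\exp\{yw/\sigma+O(1)\},\qquad (t_ze^w)^\nu=\exp\{-\nu\sigma y+O(1)\}.$$
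The product tends to infinity if $w>\nu\sigma^2$, and to zero if $w<\nu\sigma^2$. Thus $\rho(Az)/t_z\to e^{\nu\sigma^2}$ for every fixed $A>0$. Apply Theorem 4 and let $\delta\downarrow0$.

The first of the two displayed estimates also shows that $F^{-1}(\delta/z)\sim t_z$ for fixed $\delta$. This justifies the comparison made after Theorem 5. ∎

## Appendix F. Proof of Theorem 5

Let $T_i^\varnothing$ be the release time when nobody ever has an onset, and let $T^\varnothing$ be its value for a uniformly chosen person.

Fix $n$, keep the feature distribution, and replace $p$ by $p'=\zeta(1-p)1_{\mathcal X_0}$. Infected people then have feature law $\mathbb P_0(\cdot\mid\mathcal X_0)$. The probability that anyone other than $i$ is infected is at most $n\zeta$. Safety, Lemma A1 and the limit $\zeta\downarrow0$ give
$$\mathbb E_0\{\bar F(T^\varnothing)\mid X\in\mathcal X_0\}\le\epsilon.$$

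Return to the original law and put $s=F^{-1}\{\delta/(n\pi)\}$, which tends to zero. Independently of $X_i$, the probability that another person has an onset by time $s$ is at most $\delta$. In the absence of such an onset, $T_i^0\le s$ if and only if $T_i^\varnothing\le s$. Hence
$$\mathbb P_0(T^0>s\mid X\in\mathcal X_0)\ge1-\frac{\epsilon}{\bar F(s)}-\delta.\tag{F1}$$

For $x\in\mathcal X_0$,
$$g(x,t)=t-\lambda r(x)F(t)\ge t\{1-\lambda r(x)/r_0\},$$
and $g(x,t)/t\to1$ as $t\downarrow0$. It follows that
$$\min\Big\{1,\ \inf_{t>s}g(x,t)/s\Big\}\to1\qquad(s\downarrow0).$$
Dominated convergence and (A1) give
$$\mathrm{AQD}(T)-V\ge s\{\mathbb P_0(X\in\mathcal X_0,\ T^0>s)-o(1)\}.$$
Combining this with (F1) proves the theorem. ∎
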